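# The Optimal Error under Correlated Privacy Demands When Participation Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

When users choose their own privacy levels, the choice can reveal their data. The add-remove framework of Chaudhuri and Courtade addresses this, but can fail completely against an adversary who knows that a user is in the dataset. The symmetric repair is known to collapse to homogeneous pure differential privacy (DP) at essentially the strictest level $\epsilon_0$. We determine what personalization can achieve against this adversary.

Firstly, we observe that bounding the adversary's posterior at each user's own level is equivalent to a one-sided pure privacy condition. Secondly, we prove our main theorem. For every workload of linear queries and polynomially many users, the optimal Euclidean error under relaxed demands equals, up to universal constants, that of homogeneous $(\epsilon_0,n^{-2})$-DP. No demand vector allows smaller error, and the same holds in every norm when $\epsilon_0$ is small. Thirdly, we find the minimax error of $d$-dimensional mean estimation for every demand vector. The largest possible gain from personalization is of order $\max\{1,\sqrt{d/\log n}\}$. Finally, we treat adaptive Gaussian algorithms and show that the equivalence fails for learning parities.

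**Keywords:** Differential Privacy, Personalized Privacy, One-sided Privacy, Minimax Error

## 1 Introduction

Heterogeneous differential privacy lets each user name a privacy level. A user with something to hide is likely to ask for more privacy, so the request must be protected along with the data. Chaudhuri and Courtade [4] showed that the conventional definition fails to do this. They proposed Add-remove Heterogeneous Differential Privacy (AHDP), under which a strict user is nearly indistinguishable from an absent one.

In a census, a workplace or a clinical cohort, the list of participants is known. A user who appears absent is then exposed as a strict user. Chaudhuri and Courtade note this limitation [4, Remark 2]. They also raise the question of whether, under correlations, personalization is better than one common privacy level.

For known participants, a folklore argument recorded in [6] suggests that it is not. If every pair of possible records is protected at the stricter of their two levels, then everyone receives the strictest level, up to a factor of two. We show that a one-sided guarantee escapes this collapse, and we determine how much accuracy it gains.

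### 1.1 Our Contributions

We require that no output make a user's actual record more than $e^{\epsilon}$ times as plausible as it was before, where $\epsilon$ is her own demand. We call this Deniable Heterogeneous Differential Privacy (DHDP). It has no additive slack $\delta$. With only two levels, $\epsilon_0$ and $\infty$, it is the one-sided DP of Doudalis et al. [8]. Our results are the following.

1. **Every linear workload (Theorem 1).** The optimal DHDP error is at least a constant times the optimal $(\epsilon_0,n^{-2})$-DP error, even if every user present waives privacy. This bound is attained when most demands are relaxed. Thus personalization gains as much accuracy as allowing $\delta>0$ does, and no more.
2. **Every demand vector (Theorem 2).** For sums of vectors in the Euclidean unit ball, under arbitrary correlation, the minimax error is of order
$$\inf_{t\ge\epsilon_0}\Big[\,|\{i:\epsilon_i<t\}|+\frac dt\,\Big]+\frac{\sqrt{d\min\{d,\log n\}}}{\epsilon_0}.$$
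One mechanism attains this for all demand vectors at once.
3. **Beyond fixed workloads (Propositions 4 and 5).** In the two-level model, every adaptive Gaussian algorithm on the non-sensitive records becomes exactly DHDP after a simple change. The equivalence in Theorem 1 does not hold for all tasks.

*Organization:* Section 2 gives background and Section 3 defines DHDP. Section 4 states the main theorems, Section 5 presents the mechanisms, and Section 6 concludes. The longer proofs are in the appendices.

### 1.2 Related Work

Chaudhuri and Courtade [5] study estimation under correlations when the demands are public. Dong and Ge [7] treat Gaussian mean estimation with hidden demands in the add-remove model. Cyffers and Ziani [6] compare personalization with thresholding for public demands, and they attribute the collapse above to Nissim, Vadhan and Xiao. These models do not hide the demand of a known participant.

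The closest work is that of Doudalis et al. [8], who identified this attack and introduced the two-level definition with its Bayesian interpretation. Related asymmetric definitions appear in [1, 18]. The basic mechanisms of [8] release a subsample of the non-sensitive records, or add one-sided noise to each histogram cell. For sums of unit vectors from a domain $\mathcal X$, these have error of order $\sqrt{n/\epsilon_0}$ and $\sqrt{|\mathcal X|}/\epsilon_0$. When $n\epsilon_0$ and $|\mathcal X|$ exceed $d^2$, neither beats the homogeneous pure rate $d/\epsilon_0$ [11]. We obtain $\sqrt{d\log n}/\epsilon_0$, a rate familiar from approximate DP [17]. We know of no earlier characterization of the optimal one-sided error for general workloads.

We borrow several ideas. Distance-penalized envelopes of likelihoods appear in [3, 10] for two-sided privacy. Averaging a mechanism into additive noise is from [2]. Packing arguments and norm-based noise are from [11], and discarding users below a threshold is from [13].

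## 2 Background and Problem Definition

### 2.1 Notation

The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide universal constants, and $C$ denotes a sufficiently large universal constant. We write $\mathbf z\sim_i\mathbf z'$ if two sequences agree outside position $i$.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. For a measure $\nu$, let $\tau_x\nu$ be its translate by $x$, and let $\mathrm{rms}(\nu)=(\int\|u\|^2d\nu)^{1/2}$. For a probability density $\nu$, define
$$\delta_\lambda(\nu,x)=\int\big(\nu(u+x)-e^{\lambda}\nu(u)\big)_+\,du .$$

Let $T\ge1$ be the least constant such that $\mathbb E\|G\|^2\le T^2\,\mathbb E\|U\|^2$ whenever $U$ is centered and $G$ is the centered Gaussian with the same covariance. Then $T=1$ for the Euclidean norm and $T\lesssim\sqrt{\log(2d)}$ for $\ell_\infty$. By John's theorem, $T\le\sqrt d$ for every norm.

### 2.2 Background on Differential Privacy

A mechanism on $\mathcal X^n$ is $(\epsilon,\delta)$-DP if $\Pr\{M(\mathbf x)\in E\}\le e^\epsilon\Pr\{M(\mathbf x')\in E\}+\delta$ for all $\mathbf x\sim_i\mathbf x'$ and all events $E$.

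In the heterogeneous setting, user $i$ sends a tuple $z_i=(x_i,\epsilon_i)$ to a trusted server. Following [4], the set $\mathcal W$ of possible tuples models the correlation. A mechanism is AHDP if adding a tuple $(x,\epsilon)$ changes the probability of every event by a factor in $[e^{-\epsilon},e^{\epsilon}]$.

### 2.3 Issues with AHDP When Participation Is Known

**Example 1** (after [4, Remark 2] and [8]). Let $\mathcal W=\{(1,\epsilon_0),(0,\infty)\}$. Publishing the exact number of users with demand $\infty$ is AHDP. An adversary who knows $n$ and the other users' tuples learns the remaining user's data with certainty, however small $\epsilon_0$ is.

One could instead require that swapping $(x,\epsilon)$ with $(x',\epsilon')$ change probabilities by a factor of at most $e^{\min\{\epsilon,\epsilon'\}}$. But any swap can be routed through a tuple with the smallest demand $\epsilon_0$. Such a mechanism is therefore homogeneously $2\epsilon_0$-DP [6].

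## 3 Deniable Heterogeneous Differential Privacy (DHDP)

**Definition 1.** A mechanism $M$ on $\mathcal W^n$ is DHDP if, for all $\mathbf z\sim_i\mathbf z'$ with $z_i=(x_i,\epsilon_i)$ and $\epsilon_i<\infty$, and all events $E$,
$$\Pr\{M(\mathbf z)\in E\}\le e^{\epsilon_i}\Pr\{M(\mathbf z')\in E\}.$$

The alternative tuple $z_i'$ may have any data and any demand. The next proposition, which extends an observation in [8], shows that the intended Bayesian guarantee forces this definition.

**Proposition 1.**

(A) *$M$ is DHDP if and only if the following holds for every user $i$, every value of the other tuples and every finitely supported prior on $z_i$. If all tuples in $\mathcal V\subseteq\mathcal W$ have demand at most $\epsilon<\infty$, and $\Pr\{M(\mathbf z)\in E\}>0$, then*
$$\Pr\{z_i\in\mathcal V\mid M(\mathbf z)\in E\}\le e^\epsilon\Pr\{z_i\in\mathcal V\}.$$

(B) *If $M$ is DHDP, any test between $z_i=(x,\epsilon)$ and $z_i=(x',\epsilon')$ has worst-case success probability at most $1/(1+e^{-\min\{\epsilon,\epsilon'\}})$.*

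*Proof.* (A) Let $a_z=\Pr\{M(\mathbf z)\in E\mid z_i=z\}$ and let $\pi$ be the prior. DHDP gives $a_z\le e^\epsilon\sum_{z'}\pi(z')a_{z'}$ for $z\in\mathcal V$, and Bayes' rule gives the claim. Conversely, take $\mathcal V=\{z\}$ and a prior on $\{z,z'\}$, and let $\pi(z)\to0$.

(B) Suppose $\epsilon\le\epsilon'$, and let both success probabilities be at least $p$. Definition 1, applied to the event that the test answers $(x,\epsilon)$, gives $p\le e^\epsilon(1-p)$. ∎

Part (B) bounds the adversarial power of [4] in the threat model of Example 1. As usual, DHDP survives post-processing and mixing over independent randomness, and the exponents add under composition.

If demands can be arbitrarily close to $0$, then every DHDP mechanism ignores its input. The server must therefore announce a strictest available level $\epsilon_0>0$. From now on
$$\mathcal W=\mathcal X\times[\epsilon_0,\infty],\qquad \epsilon_0\le1,\qquad m=n\epsilon_0 .$$
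A mechanism that is DHDP on this domain is DHDP on every smaller one, so it needs no knowledge of the correlation.

## 4 Characterizing the Optimal Error

A workload of $d$ linear queries maps each data value to a vector of $d$ answers. We therefore take $\mathcal X\subset\mathbb R^d$ and estimate $\sum_ix_i$. After translating, scaling and restricting to a subspace, we assume that $0\in\mathcal X$, that $\max_{x\in\mathcal X}\|x\|=1$, and that $\mathcal X$ spans $\mathbb R^d$.

For a demand vector $\boldsymbol\epsilon\in[\epsilon_0,\infty]^n$, define
$$\mathcal R(\boldsymbol\epsilon)=\inf_{M\text{ DHDP}}\ \sup_{\mathbf x\in\mathcal X^n}\Big(\mathbb E\Big\|M\big((x_i,\epsilon_i)_{i=1}^n\big)-\sum_ix_i\Big\|^2\Big)^{1/2}.$$
The supremum allows arbitrary correlation between data and demands. We compare $\mathcal R$ with three quantities:

- $\mathcal A$ is the same minimax error over all homogeneous $(\epsilon_0,n^{-2})$-DP mechanisms on $\mathcal X^n$.
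- $\mathcal N(t)$ is the infimum of $\mathrm{rms}(\nu')$ over probability measures with $\tau_x\nu'\le e^t\nu'$ for all $x\in\mathcal X$. We set $\mathcal N(\infty)=0$. The density proportional to $e^{-t\|u\|}$ shows that $\mathcal N(t)\lesssim d/t$.
- $k(t)=|\{i:\epsilon_i<t\}|$.

**Theorem 1 (Every linear workload).** *Let $\mathcal X$ be finite, $\epsilon_0\le T^{-2}$ and $n\ge C(d^2/\epsilon_0)^{1.1}$. For every demand vector,*
$$\mathcal A\ \lesssim\ \mathcal R(\boldsymbol\epsilon)\ \lesssim\ \mathcal A+\inf_{t\in[\epsilon_0,\infty]}\big[k(t)+\mathcal N(t/4)\big].$$
*In particular, $\mathcal R(\boldsymbol\epsilon)\simeq\mathcal A$ whenever at most $\mathcal A$ users have demand below $d\epsilon_0$.*

Neither the constants nor the condition on $n$ depends on $|\mathcal X|$. For Euclidean error, every $\epsilon_0\le1$ is allowed.

The lower bound uses only the datasets with demand vector $\boldsymbol\epsilon$ and one further tuple with demand $\epsilon_0$. So it also applies to one-sided DP on $\mathcal X\times\{\epsilon_0,\infty\}$. When few records are sensitive, pure one-sided DP and approximate DP have the same optimal error, up to constants, on every workload.

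**Theorem 2 (Mean estimation).** *Let $\mathcal X$ be the Euclidean unit ball, with Euclidean error, and let $n\ge C(d/\epsilon_0)^{1.1}$. For every demand vector,*
$$\mathcal R(\boldsymbol\epsilon)\simeq\inf_{t\in[\epsilon_0,\infty]}\Big[k(t)+\frac dt\Big]+\frac{\sqrt{d\min\{d,\log n\}}}{\epsilon_0}.$$
*A single mechanism, depending only on $n$, $d$ and $\epsilon_0$, attains this for all $\boldsymbol\epsilon$.*

Dividing by $n$ gives the error for the mean. The first term is the cost of the demands that users actually make. The second is the cost of offering the level $\epsilon_0$, and it is paid even if nobody chooses that level.

Homogeneous $\epsilon_0$-DP has error of order $d/\epsilon_0$. So personalization gains only a constant factor when $d\le\log n$, and up to a factor of order $\sqrt{d/\log n}$ otherwise. Theorem 1 is proved in Section 5.2 and Theorem 2 in Appendix C.

## 5 DHDP Mechanisms

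### 5.1 The Envelope Mechanism

To let a strict user pass for any other user, we raise the output density until it covers the densities of all sub-datasets. There are $2^n$ of these, so a union bound cannot control the added mass. For log-concave noise, however, the mass is controlled by the $n$ single deletions.

**Lemma 1.** *Let $\nu$ be a log-concave probability density and $\lambda>0$.*

(A) *For $s\in(0,1]$, $\ 1-\delta_{s\lambda}(\nu,sx)\ge(1-\delta_\lambda(\nu,x))^s$.*

(B) *For any $x_1,\dots,x_n\in\mathbb R^d$,*
$$\int\max_{J\subseteq[n]}e^{-\lambda|J|}\,\nu\Big(u+\sum_{i\in J}x_i\Big)\,du\ \le\ \prod_{i=1}^n\frac1{1-\delta_\lambda(\nu,x_i)} .$$

The proof is in Appendix A.

> **Mechanism 1 (Envelope).**
>
> *Parameters:* $\lambda=\epsilon_0/4$, a log-concave density $\nu$, a threshold $t$, and a probability measure $\nu'$ with $\tau_x\nu'\le e^{t/4}\nu'$ for all $x\in\mathcal X$. If $t=\infty$, let $\nu'$ be the point mass at $0$.
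>
> 1. Keep user $i$ if $\epsilon_i\ge t$ and $\delta_\lambda(\nu,x_i)\le n^{-3}$. Set $v_i=x_i$ if she is kept and $v_i=0$ otherwise.
> 2. For $I\subseteq[n]$, let $p_I(y)=(\nu*\nu')(y-\sum_{i\in I}v_i)$.
> 3. Draw $Y$ with density proportional to $f_{\mathbf z}=\max_{I\subseteq[n]}e^{-\lambda(n-|I|)}p_I$.
> 4. Return $Y$ if $\|Y\|\le2n$, and $0$ otherwise.

**Proposition 2.** *Let $n\ge3/\epsilon_0$.*

(A) *Mechanism 1 satisfies Definition 1, even with exponent $3\epsilon_i/4$.*

(B) *If $k$ users are not kept, its root-mean-square error is at most $k+\mathrm{rms}(\nu)+\mathrm{rms}(\nu')+3$.*

*Proof.* Let $Z_{\mathbf z}=\int f_{\mathbf z}$. A maximum of convolutions with $\nu'$ is at most the convolution of the maximum with $\nu'$. Lemma 1(B), with $J=[n]\setminus I$, therefore gives
$$1\le Z_{\mathbf z}\le(1-n^{-3})^{-n}\le(1-n^{-2})^{-1}\le e^\lambda. \tag{1}$$

(A) Fix $i$. The function $f^-=\max_{I\not\ni i}e^{-\lambda(n-1-|I|)}p_I$ does not depend on $z_i$. For $\mathbf z'\sim_i\mathbf z$, restricting the maximum to $I\not\ni i$ gives $f_{\mathbf z'}\ge e^{-\lambda}f^-$.

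If $\epsilon_i<\infty$, then $p_{I\cup\{i\}}\le e^{\epsilon_i/4}p_I$, because either $v_i=0$ or $\epsilon_i\ge t$. Hence $f_{\mathbf z}\le e^{\epsilon_i/4}f^-$. With (1),
$$\frac{f_{\mathbf z}}{Z_{\mathbf z}}\le e^{\epsilon_i/4+2\lambda}\frac{f_{\mathbf z'}}{Z_{\mathbf z'}}\le e^{3\epsilon_i/4}\frac{f_{\mathbf z'}}{Z_{\mathbf z'}} .$$

(B) By (1), the density of $Y$ is at least $(1-n^{-2})p_{[n]}$. A draw from $p_{[n]}$ has root-mean-square error at most $k+\mathrm{rms}(\nu)+\mathrm{rms}(\nu')$. Step 4 never increases the error and caps it at $3n$. So the remaining mass $n^{-2}$ adds at most $9$ to the mean squared error. ∎

### 5.2 Optimality for Every Workload

Mechanism 1 needs log-concave noise, whereas $\mathcal A$ and $\mathcal R$ range over arbitrary mechanisms. The next proposition extracts suitable noise from a mechanism of either kind. Its proof is in Appendix B.

**Proposition 3.** *Under the hypotheses of Theorem 1, let $\rho>\min\{\mathcal A,\mathcal R(\boldsymbol\epsilon)\}$. Then $\rho\gtrsim1/\epsilon_0$. Moreover, there is a random log-concave density $\nu$, taking finitely many values, such that always $\mathrm{rms}(\nu)\lesssim\rho$, and*
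$$\mathbb E\,\delta_{\epsilon_0/4}(\nu,\pm x)\le n^{-6}\qquad\text{for all }x\in\mathcal X .$$

*Proof of Theorem 1.* For the lower bound, take any $\rho>\mathcal R(\boldsymbol\epsilon)$. Let $\bar\nu=\mathbb E\nu$ and $\lambda=\epsilon_0/4$. By convexity, $\delta_\lambda(\bar\nu,\pm x)\le n^{-6}$. So for $x,x'\in\mathcal X$ and every event $E$,
$$\tau_x\bar\nu(E)\le e^\lambda\bar\nu(E)+n^{-6}\le e^{2\lambda}\tau_{x'}\bar\nu(E)+3n^{-6}.$$
Adding noise $\bar\nu$ to the sum is thus $(\epsilon_0,n^{-2})$-DP, and $\mathcal A\lesssim\rho$.

For the upper bound, the first claim of Proposition 3 gives $\mathcal A\gtrsim1/\epsilon_0\ge1$. Take $\rho=2\mathcal A$ and draw $\nu$ independently of the data. Run Mechanism 1 with threshold $t$ and with $\mathrm{rms}(\nu')\le\mathcal N(t/4)+1$. It is DHDP for each value of $\nu$.

By Markov's inequality and a union bound, some $x_i$ has $\delta_\lambda(\nu,x_i)>n^{-3}$ with probability at most $n^{-2}$. This event adds at most $9$ to the mean squared error. Otherwise exactly $k(t)$ users are not kept, and Proposition 2(B) gives the bound.

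For the last claim, take $t=d\epsilon_0$, so that $\mathcal N(t/4)\lesssim1/\epsilon_0\lesssim\mathcal A$. ∎

### 5.3 Adaptive Gaussian Algorithms

Consider an algorithm that releases, in finitely many rounds,
$$y_j=\sum_iw_i\,q_j(x_i;y_{<j})+N(0,I),$$
where $\sum_j\|q_j(x;y_{<j})\|_2^2\le s^2$ for all $x$ and $y$. Full-batch noisy gradient descent with clipping has this form. A rare negative weight makes any such algorithm exactly private.

**Proposition 4.** *Let $\eta\in(0,1)$ and $L=\sqrt{2\log(1/\eta)}/s$. Give weight $0$ to users with finite demand. Independently give each other user a secret weight, fixed across rounds, equal to $-L$ with probability $\eta$ and to $1$ otherwise. The transcript is DHDP provided that*
$$s\sqrt{2\log(1/\eta)}-\log(1-\eta)\le\epsilon_0 .$$

*Proof.* It suffices to compare weight $0$ with the random weight for one user. Fix her data, the other weights and the transcript. As a function of her weight, the transcript density is $p(w)=p(0)e^{aw-bw^2/2}$, with $a\in\mathbb R$ and $0\le b\le s^2$. A sum of two nonnegative numbers is at least any weighted geometric mean of them, so
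$$(1-\eta)p(1)+\eta p(-L)\ge\big[(1-\eta)p(1)\big]^{\frac L{L+1}}\big[\eta p(-L)\big]^{\frac1{L+1}}\ge(1-\eta)\,\eta^{1/L}e^{-s^2L/2}p(0).$$
By the choice of $L$, the right side is at least $e^{-\epsilon_0}p(0)$. Now average over the other weights. ∎

With probability at least $1-n\eta$ no weight is negative, and the original algorithm runs unchanged on the users with demand $\infty$. The choice of $L$ parallels the choice of order in Rényi accounting [15]. The noise grows as the square root of the number of rounds, although the guarantee is pure.

### 5.4 A Task Where the Equivalence Fails

Let user $i$ hold $(a_i,\langle a_i,c\rangle)$, with independent uniform $a_i\in\mathbb F_2^d$ and unknown $c\in\mathbb F_2^d$. Let the demands be independent and uniform on $\{\epsilon_0,\infty\}$.

Under $(\epsilon_0,\delta)$-DP, propose-test-release [9] recovers $c$ from $O(d+\log(1/\delta)/\epsilon_0)$ users, since with high probability every other parity errs on a quarter of the sample.

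**Proposition 5.** *A DHDP mechanism that recovers every $c$ with probability at least $1/2$ needs $n\ge(d-1)(\log2)/\epsilon_0$.*

*Proof.* Let $\mathbf z^*$ have uniform $a_i$, independent uniform labels, and all demands $\infty$. Form $\mathbf z^c$ by correcting each label that disagrees with $c$ and changing that user's demand to $\epsilon_0$. Then $\mathbf z^c$ has the distribution described above. Definition 1 gives
$$\tfrac12\le\Pr\{M(\mathbf z^c)=c\}\le e^{n\epsilon_0}\Pr\{M(\mathbf z^*)=c\}.$$
Sum over the $2^d$ values of $c$. ∎

## 6 Conclusion and Future Work

Personalization remains useful when demands are correlated with data and the participants are known. For linear queries, its best accuracy is that of approximate DP at the strictest level offered, and this accuracy is achieved with a pure guarantee.

Several questions remain. We have not shown that Mechanism 1 can be implemented efficiently. For general workloads, the second term of the upper bound in Theorem 1 is not shown to be tight. It would also be useful to cover smaller datasets, and to remove the condition $\epsilon_0\le T^{-2}$ for non-Euclidean norms.

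## A Proof of Lemma 1

We use Prékopa's theorem [16]: marginals of log-concave functions are log-concave. In particular, convolutions of log-concave densities are log-concave, and so is $s\mapsto\mathrm{vol}(H+sK)$ for convex bodies $H$ and $K$.

(A) We have
$$1-\delta_{s\lambda}(\nu,sx)=\int\min\{\nu(u+sx),\,e^{s\lambda}\nu(u)\}\,du .$$
The integrand is log-concave in $(u,s)$, so the integral is log-concave in $s$. It equals $1$ at $s=0$, which gives the claim.

(B) We may assume that $\nu$ is a convolution with a Gaussian. Indeed, such smoothing preserves log-concavity and does not increase $\delta_\lambda$. It converges in $L^1$ as the variance tends to $0$, and the left side of (B) is $L^1$-continuous in $\nu$.

For $s\in[0,1]$, let
$$F(u,s)=\max_{w\in[0,s]^n}e^{-\lambda\sum_iw_i}\,\nu\Big(u+\sum_iw_ix_i\Big),\qquad Z(s)=\int F(u,s)\,du .$$
The left side of (B) is at most $Z(1)$. The function $F$ is a partial maximum of a log-concave function over a convex set, so it is log-concave in $(u,s)$. Hence $Z$ is log-concave. Since $Z(0)=1$, we get $\log Z(1)\le s^{-1}\log Z(s)$ for $s\in(0,1]$.

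Taylor's theorem in $w$ gives
$$F(u,s)\le\nu(u)+s\sum_i\big(\langle\nabla\nu(u),x_i\rangle-\lambda\nu(u)\big)_++s^2\Theta(u).$$
Here $\Theta(u)$ is a constant times the supremum of the absolute derivatives of $\nu$ of order at most two, over a ball of fixed radius around $u$. It is integrable because $\nu$ is a Gaussian convolution. Letting $s\to0$,
$$\log Z(1)\le\sum_i\int\big(\langle\nabla\nu,x_i\rangle-\lambda\nu\big)_+ .$$
By Fatou's lemma and then (A), the $i$-th integral is at most
$$\liminf_{s\to0}\frac{\delta_{s\lambda}(\nu,sx_i)}s\le-\log\big(1-\delta_\lambda(\nu,x_i)\big).\qquad∎$$

## B Proof of Proposition 3

Call $S\subseteq\mathcal X$ *admissible* if $|S|\le m$, $S$ spans $\mathbb R^d$, and $S$ contains $0$ and a vector of norm $1$. Write $h_S(\theta)=\max_{x\in S}|\langle\theta,x\rangle|$. We first construct noise for each admissible set, then make it log-concave, and finally pass to all of $\mathcal X$.

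### B.1 From a Mechanism to a Smooth Density

**Lemma 2.** *Let $\epsilon_0\le T^{-2}$, let $\rho>\min\{\mathcal A,\mathcal R(\boldsymbol\epsilon)\}$, and let $S$ be admissible. Then $\rho\gtrsim1/\epsilon_0$. Moreover, there is a Lipschitz probability density $g$, vanishing outside $\{\|u\|<R\}$ for some $R\lesssim\rho$, with*
$$\int h_S(\nabla g)\lesssim\epsilon_0 .$$

*Proof.* **Step 1: a common component.** Take a mechanism of either kind with error at most $\rho$. View it as a mechanism $M$ on $S^n$, fixing the demands at $\boldsymbol\epsilon$ in the DHDP case. Fix all entries but one. As that entry ranges over $S$, the output laws dominate a common measure of mass at least $e^{-2\epsilon_0}$:

- Under DHDP, take $e^{-\epsilon_0}$ times the output law when that user's tuple is $(0,\epsilon_0)$.
- Under approximate DP, let $p_x$ be the output densities with respect to a common measure. Then $\min_xp_x\ge e^{-\epsilon_0}\big(p_0-\sum_x(p_0-e^{\epsilon_0}p_x)_+\big)$. This has integral at least $e^{-\epsilon_0}(1-m/n^2)\ge e^{-2\epsilon_0}$, since $n\ge|S|\ge2$.

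Permuting the data uniformly before applying $M$ preserves this property and the error bound. We may thus regard $M$ as a function of multisets on $S$. For each multiset $D$ of size $n-1$, there is a measure $Q_D$ of mass at least $e^{-2\epsilon_0}$ with $Q_D\le M(D+x)$ for all $x\in S$.

Let $\sigma(D)$ be the sum of $D$, and let $c_j=\binom{j+|S|-1}{j}$ be the number of multisets of size $j$. Define
$$\xi=\frac1{c_n}\sum_{|D|=n}\tau_{-\sigma(D)}M(D),\qquad\xi_0=\frac1{c_n}\sum_{|D|=n-1}\tau_{-\sigma(D)}Q_D .$$
Then $\xi$ is a probability measure with $\mathrm{rms}(\xi)\le\rho$. Keeping only the multisets that contain $x$ shows that $\xi_0\le\tau_x\xi$ for each $x\in S$. The mass of $\xi_0$ is at least
$$e^{-2\epsilon_0}\frac{c_{n-1}}{c_n}=e^{-2\epsilon_0}\frac n{n+|S|-1}\ge e^{-3\epsilon_0}.$$

Let $\mu$ be the convolution of $\xi$ with its reflection, and define $\mu_0$ from $\xi_0$ in the same way. Then $\mu$ is centered, $\mathrm{rms}(\mu)\le2\rho$, and $\mu_0$ has mass $\kappa\ge e^{-6\epsilon_0}$. Since $0\in S$, shifting either factor gives
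$$\mu_0\le\tau_x\mu\qquad\text{for all }x\in S\cup(-S). \tag{2}$$

**Step 2: the covariance is large.** Let $\Sigma$ be the covariance of $\mu$, and let $x\in S$. By (2), the total variation distance between $\mu$ and $\tau_x\mu$ is at most $\min\{6\epsilon_0,1-e^{-6}\}$. Put $j=\max\{1,\lfloor1/(12\epsilon_0)\rfloor\}$. By the triangle inequality, the distance between $\mu$ and $\tau_{jx}\mu$ is at most $1-e^{-6}$.

Couple $U\sim\mu$ and $U'\sim\tau_{jx}\mu$ so that they agree with probability at least $e^{-6}$. The variable $W=\langle\theta,U'-U\rangle$ has mean $j\langle\theta,x\rangle$ and variance at most $4\theta^\top\Sigma\theta$. Cauchy–Schwarz gives $(\mathbb EW)^2\le(1-e^{-6})\mathbb EW^2$, so $(\mathbb EW)^2\le e^6\,\mathrm{Var}\,W$. Hence
$$\langle\theta,x\rangle^2\lesssim\epsilon_0^2\,\theta^\top\Sigma\theta\qquad\text{for all }\theta .$$

Taking $x$ of norm $1$ and $\theta$ a norming functional for it gives $\rho\gtrsim1/\epsilon_0$. Since $S$ spans, $\Sigma$ is invertible. Taking $\theta=\Sigma^{-1}x$ gives $x^\top\Sigma^{-1}x\lesssim\epsilon_0^2$ for all $x\in S$.

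**Step 3: smoothing and truncation.** Let $\phi$ be the density of $N(0,\epsilon_0\Sigma)$. Since $\epsilon_0T^2\le1$, we have $\mathrm{rms}(\phi)\le2\rho$. By Step 2 and $e^a\ge1+a$,
$$\phi(u+x)\ge\phi(u)+\langle\nabla\phi(u),x\rangle-C\epsilon_0\phi(u)\qquad\text{for }x\in S\cup(-S).$$
The same inequality holds for $f=\mu_0*\phi$. Put $F=\mu*\phi$. By (2), $f(u+x)\le F(u)$. Therefore $h_S(\nabla f)\le F-f+C\epsilon_0f$, and
$$\int h_S(\nabla f)\le1-\kappa+C\epsilon_0\lesssim\epsilon_0 .$$

Also $\int\|u\|f\le\mathrm{rms}(F)\le4\rho$. Let $R=8e^6\rho$ and $\psi(u)=(1-\|u\|/R)_+$. Then $\int f\psi\ge\kappa-4\rho/R\ge e^{-6}/2$, and $h_S(\nabla\psi)\le1/R\lesssim\epsilon_0$ almost everywhere. Take $g=f\psi/\int f\psi$. ∎

### B.2 Making the Density Log-concave

We use the existence of convex Cheeger sets.

**Fact 1** (Kawohl and Novaga [14]). *Let $h$ be a norm on $\mathbb R^d$, and let $\Omega$ be a nonempty bounded open convex set. For a set $E$ of finite perimeter, let $P_h(E)$ be the integral over its reduced boundary of $h$ applied to the unit normal. Among subsets of $\Omega$ of positive volume, the ratio $P_h(E)/\mathrm{vol}(E)$ has a convex minimizer.*

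**Lemma 3.** *Under the hypotheses of Lemma 2, there is a probability density $\nu=e^{-V}$, with $V$ convex and Lipschitz, such that $h_S(\nabla V)\le1$ almost everywhere and $\mathrm{rms}(\nu)\lesssim\epsilon_0\rho$.*

*Proof.* Let $K=\mathrm{conv}(S\cup(-S))$, whose support function is $h_S$. Apply Fact 1 to $h_S$ and $\Omega=\{\|u\|<R\}$, and let $H$ be the closure of a convex minimizer. By the coarea formula,
$$\int h_S(\nabla g)=\int_0^\infty P_{h_S}(\{g>a\})\,da\ \ge\ \frac{P_{h_S}(H)}{\mathrm{vol}(H)} .$$
By Lemma 2, the last ratio is at most $b=C\epsilon_0$. This ratio is the right derivative at $0$ of the concave function $s\mapsto\log\mathrm{vol}(H+sK)$. Thus
$$\mathrm{vol}(H+sK)\le e^{bs}\,\mathrm{vol}(H)\qquad\text{for all }s\ge0 .$$

Let $r(u)=\min\{s\ge0:u\in H+sK\}$. This function is convex and Lipschitz, with $h_S(\nabla r)\le1$ almost everywhere and $\|u\|\le R+r(u)$. Moreover,
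$$\int e^{-2br}=\int_0^\infty2be^{-2bs}\,\mathrm{vol}(H+sK)\,ds\le2\,\mathrm{vol}(H)\le2\int e^{-3br}.$$
Under the density proportional to $e^{-3br}$, we therefore have $\mathbb Ee^{br}\le2$. So this density has rms $\lesssim R+1/b$. Dilating it by the factor $3b$ gives a density $e^{-V}$ with $h_S(\nabla V)\le1$ and rms $\lesssim bR+1\lesssim\epsilon_0\rho$. ∎

### B.3 From Small Sets to the Whole Domain

**Fact 2** (Haussler and Welzl [12]). *For a distribution $P$ on a finite set $\mathcal X\subset\mathbb R^d$ and $\eta\in(0,1/2]$, some subset of $\mathcal X$ of size $O((d/\eta)\log(d/\eta))$ meets every open halfspace of $P$-mass greater than $\eta$.*

**Step 1: one distribution.** Fix a distribution $P$ on $\mathcal X$ and put $\eta=n^{-1/12}/(6d)$. Let $S$ consist of the set from Fact 2, the origin, a vector of norm $1$ from $\mathcal X$, and a basis from $\mathcal X$ with the largest absolute determinant.

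Then $|S|\lesssim d^2n^{1/12}\log n$. The hypothesis on $n$ gives $m\ge C^{1/1.1}d^2n^{1/11}$, so $S$ is admissible when $C$ is large. In particular $\rho\gtrsim1/\epsilon_0$, by Lemma 2. Let $\nu=e^{-V}$ be given by Lemma 3.

Suppose $h_S(\theta)\le1$. By Cramer's rule, each $x\in\mathcal X$ has coefficients in $[-1,1]$ in the chosen basis, so $|\langle\theta,x\rangle|\le d$. The two halfspaces $\{x:\pm\langle\theta,x\rangle>1\}$ miss $S$, so each has $P$-mass at most $\eta$. Hence
$$\mathbb E_{x\sim P}\big(|\langle\theta,x\rangle|-1\big)_+\le2d\eta. \tag{3}$$

For almost every $u$,
$$\nu(u+x)-e\,\nu(u)=\int_0^1e^{1-s}\big(-\langle\nabla V(u+sx),x\rangle-1\big)\,\nu(u+sx)\,ds .$$
Take positive parts and integrate, for both $x$ and $-x$. This gives
$$\Delta_x(\nu):=\delta_1(\nu,x)+\delta_1(\nu,-x)\le e\int\big(|\langle\nabla V,x\rangle|-1\big)_+\,\nu .$$
By (3) with $\theta=\nabla V(u)$, we obtain $\mathbb E_{x\sim P}\Delta_x(\nu)\le2ed\eta<n^{-1/12}$.

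**Step 2: all points at once.** Consider the convex hull of the vectors $(\Delta_x(\nu))_{x\in\mathcal X}$ produced by Step 1. If it missed the open set $\{w:\max_xw_x<n^{-1/12}\}$, a separating hyperplane would give a distribution $P$ contradicting Step 1.

So there is a random log-concave density $\nu$, taking finitely many values, with $\mathrm{rms}(\nu)\lesssim\epsilon_0\rho$ and $\mathbb E\,\delta_1(\nu,\pm x)\le n^{-1/12}$ for all $x\in\mathcal X$.

**Step 3: amplification.** Take independent copies $\nu_1,\dots,\nu_{72}$ of this random density. Their convolution $\nu^*$ is log-concave, with rms $\lesssim\epsilon_0\rho$.

Fix $x\in\mathcal X\cup(-\mathcal X)$. Split $\nu_l=\alpha_l+\beta_l$, where $\alpha_l(u+x)=\min\{\nu_l(u+x),e\,\nu_l(u)\}$. Then $\beta_l\ge0$ has mass $\delta_1(\nu_l,x)$. Write $\nu_{-l}$ for the convolution of all copies except the $l$-th. Expanding the convolution gives
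$$\nu^*\le\beta_1*\dots*\beta_{72}+\sum_{l=1}^{72}\alpha_l*\nu_{-l}.$$
Each term of the last sum, evaluated at $u+x$, is at most $e\,\nu^*(u)$. With $\Lambda=1+\log72$, it follows that $\delta_\Lambda(\nu^*,x)\le\prod_l\delta_1(\nu_l,x)$. By independence, $\mathbb E\,\delta_\Lambda(\nu^*,x)\le n^{-6}$.

Finally, let $s=\epsilon_0/(4\Lambda)$ and $\tilde\nu(u)=s^d\nu^*(su)$. Then $\mathrm{rms}(\tilde\nu)\lesssim\rho$. By Lemma 1(A),
$$\delta_{\epsilon_0/4}(\tilde\nu,x)=\delta_{s\Lambda}(\nu^*,sx)\le\delta_\Lambda(\nu^*,x).$$
So $\tilde\nu$ is the random density required by Proposition 3. ∎

## C Proof of Theorem 2

Write $q(t)=k(t)+d/t$.

**Upper bound.** If $d\le\log n$, add noise with density proportional to $e^{-\epsilon_0\|u\|/2}$ to the full sum. This is $\epsilon_0$-DP, hence DHDP, and has error $\lesssim d/\epsilon_0$.

Otherwise, choose $t$ from the grid $\mathcal G=\{2^j\epsilon_0:0\le j\le\lceil\log_2d\rceil\}$ with probability proportional to $e^{-\epsilon_0q(t)/8}$. Changing one tuple changes $q$ by at most $1$, so this exponential mechanism is $\epsilon_0/4$-DP [9]. For $a\ge0$,
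$$\Pr\Big\{q(t)>\min_{\mathcal G}q+\frac{8(\log|\mathcal G|+a)}{\epsilon_0}\Big\}\le e^{-a}.$$
Rounding any threshold down to the grid shows that $\min_{\mathcal G}q\le2\inf q+1/\epsilon_0$. Thus $(\mathbb E\,q(t)^2)^{1/2}\lesssim\inf q+\sqrt d/\epsilon_0$.

Now run Mechanism 1 with this $t$, with $\nu'\propto e^{-t\|u\|/4}$, and with $\nu=N(0,\,C\epsilon_0^{-2}\log n\cdot I)$. The standard Gaussian bound [9] gives $\delta_{\epsilon_0/4}(\nu,x)\le n^{-3}$ on the unit ball. By Proposition 2, the total privacy exponent is at most $\epsilon_0/4+3\epsilon_i/4\le\epsilon_i$, and the error is $\lesssim\inf q+\sqrt{d\log n}/\epsilon_0$.

**Lower bound, second term.** Let $\ell=\min\{d,\lfloor\log_5(m/(2d))\rfloor\}$. The hypothesis gives $m/d\ge C^{1/1.1}n^{1/11}$, so $\ell\ge1$ and $\ell\gtrsim\min\{d,\log n\}$.

Take $B=\lfloor d/\ell\rfloor$ disjoint blocks of $\ell$ coordinates. In each block, choose a $1/2$-net of the unit sphere with at most $5^\ell$ points. Let $S$ be the union of these nets and the origin. Then $|S|\le m$, and $h_S(\theta)\ge\|\theta\|/(2\sqrt B)$ on $\mathbb R^{B\ell}$.

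Restricting the data to $S$ and projecting the output onto $\mathbb R^{B\ell}$ does not increase the error. So Lemma 2 applies to the domain $S$, for any $\rho>\mathcal R(\boldsymbol\epsilon)$. Integrating by parts,
$$B\ell=-\int\langle u,\nabla g\rangle\le R\int\|\nabla g\|\le2\sqrt B\,R\int h_S(\nabla g)\lesssim\sqrt B\,\rho\,\epsilon_0 .$$
Since $B\ge d/(2\ell)$, we obtain $\mathcal R(\boldsymbol\epsilon)\gtrsim\sqrt{d\ell}/\epsilon_0$. In particular $\mathcal R(\boldsymbol\epsilon)\gtrsim1$.

**Lower bound, first term.** Sort the demands as $\epsilon_1\le\dots\le\epsilon_n$. Let $j$ be the largest index with $j\epsilon_j\le d/8$, or $0$ if there is none. Since $m>d/8$, we have $j<n$, and
$$\inf q\le q(\epsilon_{j+1})\le j+8(j+1).$$
It remains to show that $\mathcal R(\boldsymbol\epsilon)\gtrsim j$ when $j\ge1$.

By the Gilbert–Varshamov bound, there is a set $\mathcal U$ of at least $e^{d/8}$ unit vectors at pairwise distance at least $1$. Fix a DHDP mechanism. For $v\in\mathcal U\cup\{0\}$, let $M_v$ be its output law when the first $j$ users hold $v$ and the rest hold $0$. Then $M_v\le e^{d/8}M_0$.

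The open balls $E_v$ of radius $j/2$ around the points $jv$ are disjoint. If $M_v(E_v)>1/2$ for every $v$, then
$$1\ge\sum_vM_0(E_v)>\tfrac12+\tfrac12|\mathcal U|e^{-d/8}\ge1,$$
a contradiction. So on one of these datasets the error is at least $j/2$ with probability at least $1/2$. Hence $\mathcal R(\boldsymbol\epsilon)\ge j/3$. ∎
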